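# Multiparty Equality over a Fixed Alphabet in Large Point-to-Point Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes holds one of $M$ values, and the nodes must test whether all inputs are equal. We use the model of Liang and Vaidya: protocols are deterministic and follow a fixed schedule, and a step with $S$ possible symbols costs $\log_2 S$ bits. We ask for which $M$ it is optimal, for every $n$, to send all inputs to one node. The answer is $M\le 2$ if any node may detect a mismatch, and $M\le 3$ if a designated node must do so. For $M=3$ we determine both complexities exactly for all $n$. They differ by $(\log_2 3-3/2)n+O(1)$. We also show that, as $n\to\infty$, both problems cost at most $\frac12\log_2 M+\frac14\log_2\log_2 M+O(1)$ bits per node.

## 1 Introduction

This report concerns the multiparty equality function (MEQ)

$$EQ(x_1,\dots,x_n)=\begin{cases}0&\text{if }x_1=\dots=x_n,\\ 1&\text{otherwise,}\end{cases}$$

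where node $i$ knows only $x_i\in[M]=\{1,\dots,M\}$. Throughout, $n,M\ge2$ and $\log$ has base 2. In the *trivial protocol*, every node sends its input to node $n$, at a total cost of $(n-1)\log M$. We keep $M$ fixed and ask whether a large number of nodes makes it possible to do better.

### 1.1 Equality over Point-to-Point Links

Liang and Vaidya [6] introduced two versions of the problem. In MEQ-AD any node may detect a mismatch, and in MEQ-CD node $n$ must detect it. For the corresponding complexities they proved

$$\tfrac n2\log M\le C_{AD}(n,M)\le C_{CD}(n,M)\le C_{AD}(n,M)+n-2. \tag{1}$$

They also showed that $C_{AD}(3,4)=C_{CD}(3,4)=4$, and that $C_{AD}(3,6)=\log 27$, which is below the trivial cost.

The later work we know of fixes the network and lets $M$ grow. Building on [2] and on Behrend's sets, Alon, Efremenko and Sudakov [1] obtained

$$C_{AD}(n,M)\le n\left(\tfrac12\log M+O\big(\sqrt{\log M\log n}+\log n\big)\right). \tag{2}$$

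They credit related protocols to Brody and Håstad. Esperet and Raymond [5] adapted the method to local broadcast. In that regime the term $n-2$ in (1) is negligible, so the two versions need not be distinguished.

### 1.2 Fixed Alphabets

For fixed $M$ the two versions behave differently. In the model of [6], recalled below, we prove the following.

- For $M=3$, the trivial protocol is optimal for MEQ-CD at every $n$, while $C_{AD}(n,3)=\frac32n-1$ for even $n\ge8$ (Theorems 1 and 2). So the term $n-2$ in (1) cannot be replaced by $o(n)$.
- The trivial protocol is optimal for all $n$ exactly when $M=2$ for MEQ-AD, and exactly when $M\le3$ for MEQ-CD (Theorem 5).
- As $n\to\infty$, the cost per node exceeds $\frac12\log M$ by at most $\frac14\log\log M+O(1)$ (Theorem 6). Applying (2) to groups of about $\log M$ nodes gives an excess of $O(\sqrt{\log M\log\log M})$.

We prove that the last bound is tight for a restricted class of protocols. For unrestricted protocols and $M\ge8$, we prove only that the excess is at least a positive constant.

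## 2 Models

### 2.1 Communication Model

The network is synchronous, and every two nodes are joined by a private link. A symbol is seen only by its sender and its receiver.

### 2.2 Protocol

A protocol $P$ is a sequence of steps fixed in advance. In step $l$, node $T_l$ sends node $R_l$ a symbol determined by the input of $T_l$ and the symbols it has received so far. Let $S_l$ be the number of different symbols that occur in step $l$, over all input vectors. The cost of $P$ is $\sum_l\log S_l$.

We delete steps with $S_l=1$. We write $s_l(x)$ for the symbol sent in step $l$ when every node has input $x$.

## 3 Problem Definitions

### 3.1 MEQ-AD and MEQ-CD

At the end of a protocol, each node decides from its input and its received symbols whether to *detect a mismatch*. In MEQ-AD (anyone detects), some node must detect a mismatch if and only if the inputs are not all equal. In MEQ-CD (centralized detection), the same is required of node $n$, which we call the *root*. The least costs are $C_{AD}(n,M)$ and $C_{CD}(n,M)$.

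### 3.2 Goal

Two protocols can be run on sets of nodes that share only the root. Hence both complexities are subadditive in $n-1$, and Fekete's lemma gives a limiting *cost per node*

$$c_{AD}(M)=\lim_{n\to\infty}\frac{C_{AD}(n,M)}{n-1}=\inf_{n\ge2}\frac{C_{AD}(n,M)}{n-1}.$$

We define $c_{CD}(M)$ in the same way, so that $c_{AD}(M)\le c_{CD}(M)\le\log M$. If the cost per node equals $\log M$, the trivial protocol is optimal for every $n$. Otherwise it wastes $\Omega(n)$ bits for all large $n$. Our goal is to decide which case holds for each $M$.

## 4 An Equivalent Form of MEQ-AD

A *comparison graph* is a loopless multigraph on the nodes, with a function $s_e$ on $[M]$ for each link $e$. Its cost is $\sum_e\log|s_e([M])|$. An input vector *passes* if $s_e(x_u)=s_e(x_v)$ on every link $e=uv$. The graph is *valid* if only constant vectors pass. The next lemma restates the reduction in [6, Lemmas 1 and 2].

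**Lemma 1.** *$C_{AD}(n,M)$ is the least cost of a valid comparison graph.*

**Proof:** Given a valid graph, let one end of each link send its symbol, and let the other end compare it with its own. This solves MEQ-AD.

Conversely, given a protocol, take a link $T_lR_l$ with function $s_l$ for each step. If a vector passes, then by induction step $l$ carries $s_l(x_{T_l})=s_l(x_{R_l})$. Each node $i$ therefore sees what it would see if all inputs were $x_i$. No node detects a mismatch, so the vector is constant. $\Box$

A link or step *separates* $a$ and $b$ if its function differs at $a$ and $b$. In a valid graph, the links separating two distinct values form a connected spanning subgraph. Otherwise we could give $a$ to one component and $b$ to all other nodes. In particular,

$$C_{AD}(n,2)=C_{CD}(n,2)=n-1. \tag{3}$$

## 5 MEQ-AD($n$,3)

For $a\in\{1,2,3\}$, a link of *color* $a$ carries one bit, which says whether the input equals $a$. A vector passes this link if both ends hold $a$ or neither does.

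Let $n=2h$, and arrange the nodes in a cycle $v_0,v_1,\dots,v_{2h-1}$. Color its links alternately 1 and 2, so that $v_0v_1$ has color 1 and $v_{2h-1}v_0$ has color 2. Join $v_0$ to each of $v_2,v_4,\dots,v_{2h-2}$ by a link of color 3. The cost is $3h-1$. Consider a vector that passes.

- If $v_0$ holds 3, then so does every even node. Each odd node is joined to even nodes by links of colors 1 and 2, so it also holds 3.
- If $v_0$ holds 1, then no even node holds 3. The link $v_0v_1$ forces $v_1$ to hold 1. Then $v_2$ does not hold 2, so it holds 1. The argument continues around the cycle.
- If $v_0$ holds 2, the same argument applies in the opposite direction.

So the graph is valid. When $n$ is odd, the extra node sends its whole input to $v_0$. The better of this protocol and the trivial one is optimal.

**Theorem 1.** *For every $n\ge2$,*

$$C_{AD}(n,3)=\min\Big\{(n-1)\log3,\ \ 3\lfloor n/2\rfloor-1+(n\bmod2)\log3\Big\}.$$

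*The second term is the smaller one exactly when $n\ge8$. In particular, $c_{AD}(3)=3/2$.*

**Proof:** Only the lower bound remains. Take a valid graph and contract all links whose function is injective. If $m$ nodes remain, the contracted links cost at least $(n-m)\log3$. If $m=1$ we are done, so let $m\ge2$.

Delete loops and constant links. The result is a valid graph in which every link has one of the three colors. Let $E_a$ be the number of links of color $a$. The links separating $a$ and $b$ are those of colors $a$ and $b$, so

$$E_a+E_b\ge m-1\qquad(a\ne b). \tag{4}$$

Suppose all three inequalities are equalities. Then the links of colors 1 and 2 form a spanning tree. Also $E_3=(m-1)/2$, so some node $v$ has no link of color 3. Give $v$ the value 3.

Removing $v$ splits the tree into branches, each attached to $v$ by one link. Give all nodes of a branch the value 2 if that link has color 1, and the value 1 if it has color 2. This vector passes the tree links. It also passes the links of color 3, since none of their ends holds 3. It is not constant, which is a contradiction.

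Summing (4) now gives $2(E_1+E_2+E_3)\ge3m-2$. So the original graph costs at least

$$\lceil 3m/2\rceil-1+(n-m)\log3 .$$

This expression decreases when $m$ grows by 2, and increases when an even $m$ grows by 1. Its minimum over $2\le m\le n$ is therefore at $m=2\lfloor n/2\rfloor$, which gives the formula. Finally, $3h-1<(2h-1)\log3$ exactly when $h\ge4$. $\Box$

## 6 MEQ-CD($n$,3)

The saving disappears when the root must decide. A node that sends only one bit has to use that bit to report its own mismatch. As we now show, the bit is then useless for checking other nodes.

Fix a protocol for MEQ-CD($n$,3). Call step $l$ a *lone bit* if $S_l=2$, $T_l\ne n$, and $T_l$ sends in no other step.

**Lemma 2.** *For any $a\ne b$, the steps that separate $a$ and $b$ and are not lone bits form a connected graph on all $n$ nodes.*

**Proof:** Let $l$ be a lone bit with sender $v$. Give $v$ an input $q$, and give all other nodes an input $p\ne q$. Before step $l$, the execution is the same as when all inputs are $p$. If $v$ sent $s_l(p)$, the root would miss the mismatch. Hence:

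$(*)$ If $v$ has received the symbols of the all-$p$ execution and its input is not $p$, then it sends the one symbol different from $s_l(p)$.

Suppose the graph in the lemma has a component $U$ that does not contain the root. Put $p_v=b$ for $v\in U$, and $p_v=a$ otherwise. Give each node $v$ the input $p_v$, with one exception. If $v$ sends a lone bit $l$ and $s_l(p_v)\ne s_l(p_{R_l})$, give it the third value.

We claim that every step $l$ carries $s_l(p_{R_l})$. By induction, its sender $v$ has received the symbols of the all-$p_v$ execution. There are two cases.

- The input of $v$ is $p_v$. Then $v$ sends $s_l(p_v)$. This equals $s_l(p_{R_l})$, by the choice of inputs if $l$ is a lone bit, and by the choice of $U$ otherwise.
- The input of $v$ is the third value. By $(*)$, it sends the one symbol different from $s_l(p_v)$, which is $s_l(p_{R_l})$.

So the root holds $a$, receives the symbols of the all-$a$ execution, and detects nothing. But no node of $U$ holds $a$, a contradiction. $\Box$

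**Theorem 2.** *For every $n\ge2$, $\ C_{CD}(n,3)=(n-1)\log3$.*

**Proof:** Suppose a protocol has $B_1$ lone bits, $B_2$ other steps with $S_l=2$, and $T$ steps with $S_l\ge3$. A binary step separates at most two of the three pairs of values. Applying Lemma 2 to all three pairs gives

$$2B_2+3T\ge3(n-1). \tag{5}$$

Every node other than the root must send something. It sends a lone bit, or at least two binary steps, or a step with $S_l\ge3$. Hence

$$2B_1+B_2+2T\ge2(n-1). \tag{6}$$

Adding (5) to twice (6) gives $\frac47(B_1+B_2)+T\ge n-1$. Since $\frac47\log3<1$, the cost is at least

$$B_1+B_2+T\log3\ge\Big(\tfrac47(B_1+B_2)+T\Big)\log3\ge(n-1)\log3 .$$

The trivial protocol attains this bound. $\Box$

Theorems 1 and 2 give $C_{CD}(n,3)-C_{AD}(n,3)=(\log3-\frac32)n+O(1)$, which is about $0.085n$.

## 7 Protocols from Templates

For larger $M$ we start from a small network in which both the schedule and the correctness argument may be circular. We then unroll it into a large network with neither kind of cycle, at almost the same cost per node.

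A *template* is a finite loopless directed multigraph $H=(V,E)$. Each link $e$ has a finite alphabet $\Sigma_e$, a function $s_e:[M]\to\Sigma_e$, and an *alarm symbol* in $\Sigma_e$. The alarm symbol may also be a value of $s_e$. The *rate* of the template is

$$\rho(H)=\frac1{|V|}\sum_{e\in E}\log|\Sigma_e| .$$

For each $x\in[M]$, the symbols of $\Sigma_e$ other than $s_e(x)$ are called *wrong*. The template marks each wrong symbol as either *forward* or *backward*, and the marks may depend on $x$.

Given $x$ and the symbols on the links, an *exit* of a node is an outgoing link carrying a forward symbol or an incoming link carrying a backward symbol. We consider three conditions, each required for every $x$.

**(a)** For every node $v$ and every $p\ne x$, if each link $e$ at $v$ carries $s_e(p)$, then $v$ has an exit.

**(b)** The links that have both a forward and a backward symbol form a forest when directions are ignored. Two parallel links count as a cycle.

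**(c)** Every node with an incoming link has an outgoing link whose alarm symbol is wrong and marked forward.

**Lemma 3.** *If a template satisfies (a) and (b), then $c_{AD}(M)\le\rho(H)$. If it also satisfies (c), then $c_{CD}(M)\le\rho(H)$.*

**Proof:** Fix $K\ge1$ and let $Q=\{1,\dots,K\}^E$. The network has a root and a node $(v,z)$ for each $v\in V$ and $z\in Q$.

Let $e$ be a link from $u$ to $v$, and let $\mathbf 1_e$ be its unit vector. Whenever $z$ or $z+\mathbf 1_e$ lies in $Q$, place a copy of $e$ from $(u,z)$ to $(v,z+\mathbf 1_e)$. An end that falls outside $Q$ is replaced by the root. Thus $(v,z)$ has exactly one copy of each link at $v$, and each link has $(K+1)K^{|E|-1}$ copies.

Let $x$ be the input of the root. The protocol has three stages.

1. The root sends $s_e(x)$ on each of its outgoing links.
2. The other nodes act in increasing order of $\sum_ez_e$. A node with input $p$ compares each received symbol with $s_e(p)$. If all agree, it sends $s_e(p)$ on each outgoing link. Otherwise it detects a mismatch and sends the alarm symbols.
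3. The root detects a mismatch if it has received a wrong symbol.

The cost is at most $(1+1/K)\rho(H)(n-1)$. If all inputs are equal, no node detects a mismatch.

Now suppose the root detects nothing. For MEQ-AD, suppose also that no other node does. Call a node *good* if it holds $x$ and detects nothing, and *bad* otherwise. The root is good, and no link at a good node carries a wrong symbol. We must show that no node is bad.

Every bad node has an exit. This follows from (a) if it detects nothing, and from (c) otherwise. The other end of an exit is again bad. So if a bad node exists, following exits leads to a cycle that avoids the root. The links of this cycle are distinct, because a link is an exit for at most one of its ends.

Crossing a copy of $e$ forward or backward changes $z_e$ by $+1$ or $-1$, and changes no other coordinate. Hence every template link used by the cycle is used in both directions, and belongs to the forest in (b). Consecutive links of the cycle are distinct links at one node, so they are copies of distinct template links. The cycle thus projects to a closed walk in a forest that never immediately retraces a link, which is impossible.

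The protocol is therefore correct, and we let $K\to\infty$. $\Box$

The unrolled network is a box in the standard abelian cover of $H$. The idea of using it comes from the frozen configurations of dimer and ice models, which cannot be altered in any finite region.

## 8 MEQ-CD($n$,$M$) for $M\ge5$

A template with two nodes is enough here. Write $b_d=\binom d{\lfloor d/2\rfloor}$.

**Theorem 3.** *Let $d\ge2$. If $M\le b_d$, then $c_{AD}(M)\le d/2$. If $M<b_d$, then $c_{CD}(M)\le d/2$.*

**Proof:** Let $w=\lfloor d/2\rfloor$. Encode the values by distinct binary words of length $d$ with exactly $w$ ones. If $M<b_d$, avoid the word $1^w0^{d-w}$.

The template has nodes $u,v$ and $d$ binary links. Link $i$ carries the $i$-th bit of the codeword. The first $w$ links go from $u$ to $v$ and have alarm symbol 1. The others go from $v$ to $u$ and have alarm symbol 0. Mark the symbols so that a wrong 1 is always an exit of $u$, and a wrong 0 is always an exit of $v$. The rate is $d/2$.

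For $p\ne x$, the two codewords have the same weight, so the codeword of $p$ has both a wrong 1 and a wrong 0. This gives (a). Each link has only one wrong symbol, which gives (b).

A word of weight $w$ other than $1^w0^{d-w}$ has a 0 among its first $w$ bits and a 1 among the rest. On those two links the alarm symbol is wrong and forward, which gives (c). Now apply Lemma 3. $\Box$

Let $d$ be least with $b_d>M$. For $M=5$ we get $c_{CD}(5)\le2<\log5$. For $M\ge6$ we have $d\ge5$ and $M\ge b_{d-1}>2^{d/2}$, because $b_4=6>2^{5/2}$ and $b_{i+1}/b_i>\sqrt2$ for $i\ge4$. Hence

$$c_{CD}(M)<\log M\qquad\text{for all }M\ge5. \tag{7}$$

## 9 MEQ-CD($n$,4)

For $M=4$, Theorem 3 only matches the trivial two bits per node. We do better with a template that has four kinds of nodes.

We describe a link by a partition of $\{1,2,3,4\}$, where $s_e(p)$ is the block containing $p$. For a partition into two blocks, a subscript lists the values $x$ at which the wrong block is marked backward. For example, $(13/24)_{12}$ has blocks $\{1,3\}$ and $\{2,4\}$. Its wrong block is backward for $x=1,2$ and forward for $x=3,4$.

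We also use two links with three blocks.

- Link $t$ has partition $1/2/34$. Block $\{2\}$ is backward at $x=3$, and block $\{1\}$ is backward at $x=4$.
- Link $t'$ has partition $4/3/12$. Block $\{3\}$ is backward at $x=2$, and block $\{4\}$ is backward at $x=1$.

All their other wrong symbols are forward. Note that $t'$ is $t$ relabeled by the permutation $(1\,4)(2\,3)$.

| Node | Copies | Incoming | Outgoing | Bits sent |
|---|---|---|---|---|
| A | 2 | none | $(13/24)_{12}$, $t$ | $\log6$ |
| B | 1 | $t$, $t'$ | $(14/23)_{\emptyset}$ | $\log3$ |
| C | 2 | $(1/234)_{12}$, $(3/124)_{34}$ | $(12/34)_{13}$ | $\log3$ |
| D | 4 | $(13/24)_{13}$, $(14/23)_{24}$ | $(1/234)_{12}$, $(12/34)_{34}$ | $2$ |

*Table 1: Nine nodes for MEQ-CD($n$,4).*

The link leaving a node B or C has a third symbol $\bot$, which is its alarm symbol and is always forward. The alarm symbols on the two links leaving D are the blocks $\{1\}$ and $\{3,4\}$, in that order. The alarm symbols of A are arbitrary.

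**Theorem 4.** *$c_{CD}(4)\le(10+5\log3)/9<1.992$.*

**Proof:** We first join the nodes into a template. Leave aside the link going out of B. Up to relabeling the four values, the other descriptions in Table 1 fall into four classes. Among the nine nodes, each class occurs equally often as outgoing and as incoming:

- the class of $t$ leaves A twice and enters B twice;
- the class of $(12/34)_{13}$ leaves A twice and C twice, and enters D four times;
- the class of $(12/34)_{34}$ leaves D four times and enters D four times;
- the class of $(1/234)_{12}$ leaves D four times and enters C four times.

Take a relabeled copy of the nine nodes for each of the 24 permutations of the values. Now each individual description occurs equally often as outgoing and as incoming, so we can pair them into links. No node has the same description on both sides, so there are no loops. Finally, attach each link leaving a node B to any node C, as an additional incoming link.

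By symmetry, it suffices to check (a) and (c) with the labels of Table 1. In each entry of Table 2, the values $p$ before the semicolon give an exit on an outgoing link. Those after it give an exit on an incoming link. Every $p\ne x$ appears, so (a) holds.

| Node | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|
| A | 2,3,4 ; – | 1,3,4 ; – | 1,2,4 ; – | 1,2,3 ; – |
| B | 2,3 ; 4 | 1,4 ; 3 | 1,4 ; 2 | 2,3 ; 1 |
| C | – ; 2,3,4 | 3,4 ; 1 | – ; 1,2,4 | 1,2 ; 3 |
| D | 3,4 ; 2 | 3,4 ; 1 | 1 ; 2,4 | 1 ; 2,3 |

*Table 2: Verification of condition (a).*

For (b), a link with both marks needs three symbols, and the links leaving B have only forward marks. What remains are the links in the class of $t$, which form disjoint paths A–B–A, and the links leaving C, which form a matching into the nodes D. Their union is a forest.

For (c), A has no incoming link, and B and C use $\bot$. At D, the alarm symbol $\{3,4\}$ is wrong and forward for $x=1,2$. The alarm symbol $\{1\}$ is wrong and forward for $x=3,4$.

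The rate is $(2\log6+3\log3+8)/9=(10+5\log3)/9$, and Lemma 3 applies. $\Box$

Theorems 1, 2 and 4, together with (3), (7) and $c_{AD}\le c_{CD}$, answer the question of Section 3.2.

**Theorem 5.** *Let $M\ge2$. The trivial protocol is optimal for MEQ-AD($n$,$M$) for every $n$ if and only if $M=2$. It is optimal for MEQ-CD($n$,$M$) for every $n$ if and only if $M\le3$. In each other case, with $M$ fixed, its cost exceeds the optimum by $\Omega(n)$ for all large $n$.*

## 10 About Large $M$

Call a comparison graph *sequential* if, for every $x$, the nodes can be ordered with the root first so that the following holds. For each later node, its links to earlier nodes together separate $x$ from every other value. Such a graph is valid, because the input of the root forces the other inputs one at a time.

The MEQ-AD protocols of Theorem 3 give sequential graphs. To see this, fix $x$ and point each link in the direction of its wrong symbol. Each coordinate $z_e$ is monotone along a directed path avoiding the root, so there is no directed cycle among the other nodes. Put the root first, and order the others so that links between them point to earlier nodes. Condition (a) then gives the required property.

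**Theorem 6.** *For $M\ge8$,*

$$\tfrac12\log M+\tfrac12\log\tfrac43\ \le\ c_{AD}(M)\ \le\ c_{CD}(M)\ \le\ \tfrac12\log M+\tfrac14\log\log M+O(1).$$

*Moreover, every sequential comparison graph costs at least*

$$(n-1)\left(\tfrac12\log M+\tfrac14\log\log M-O(1)\right).$$

*The implied constants are absolute.*

**Proof:** Since $b_d=\Theta(2^d/\sqrt d)$, the least $d$ with $b_d>M$ is $\log M+\frac12\log\log M+O(1)$. The upper bound follows from Theorem 3. The two lower bounds are Lemmas 4 and 5 in Appendix A. $\Box$

Our upper bound uses many nodes. Taking $K=d$ in Lemma 3 attains it with $n=2d^d+1=M^{O(\log\log M)}$.

## 11 Conclusion

In the deterministic fixed-schedule model, we determined for which alphabets the trivial equality protocol is optimal in networks of every size. For three values we found both complexities exactly, and they are separated by a term linear in $n$. The protocols for larger alphabets come from unrolling circular templates.

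The exact values of $c_{AD}(M)$ and $c_{CD}(M)$ for $M\ge4$ remain unknown. We also do not know whether protocols that are not sequential need the term $\frac14\log\log M$.

## A Lower Bounds for Large $M$

Fix a valid comparison graph of cost $C$, and delete its constant links. Put $k=\log M$, $S_e=|s_e([M])|$ and $w_e=\log S_e\ge1$. Let $W_v$ be the sum of $w_e$ over the links at $v$.

The symbols on these links determine the input of $v$, since otherwise we could change that input alone in a constant vector. Hence $W_v\ge k$, and $C\ge nk/2$.

**Lemma 4.** *For $n\ge3$ and $M\ge8$, $\ C_{AD}(n,M)\ge\frac n2\log(4M/3)$.*

**Proof:** Merging parallel links does not increase the cost, so assume there are none. Put $\alpha_v=M2^{-W_v}\le1$, and fix a link $e=uv$.

Group the values by their symbols on the other links at $u$. There are at most $2^{W_u}/S_e$ groups, and $s_e$ is injective on each. Let $N_u(x)$ be the image under $s_e$ of the group containing $x$. By Cauchy–Schwarz, the average of $|N_u(x)|$ over $x$ is at least $\alpha_uS_e$. Define $N_v(x)$ likewise.

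If $N_u(x)$ and $N_v(x)$ shared a symbol other than $s_e(x)$, we could give $u$ and $v$ the corresponding values and give all other nodes $x$. This vector would pass, and it is not constant because $n\ge3$. So $|N_u(x)|+|N_v(x)|\le S_e+1$, and averaging gives $\alpha_u+\alpha_v\le3/2$.

Since $M>\exp(2)$, the function $\alpha\mapsto1/\log(M/\alpha)$ is increasing and concave on $(0,1]$. Its value at $\alpha_v$ is $1/W_v$. Therefore

$$n=\sum_{e=uv}w_e\Big(\frac1{W_u}+\frac1{W_v}\Big)\le\frac{2C}{\log(4M/3)}.\qquad\Box$$

The first half of the next proof is a weighted form of Ellis's proof [4] of Meshulam's bound on irredundant families of subcubes. That proof rests on the set-pair inequality of Bollobás [3].

**Lemma 5.** *If the graph is sequential, then $C\ge(n-1)\big(\frac k2+\frac14\log k-O(1)\big)$.*

**Proof:** Since $C\ge nk/2$, we may assume that $k$ is large. Fix a node $v$ other than the root, and write $W=W_v$. Let $J(x)$ be its set of links to earlier nodes in the order for $x$, and let $j=j_v(x)>0$ be their total weight. Give each link $e$ at $v$ an independent exponential clock of rate $w_e$.

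Let $z$ be any of the $2^W$ assignments of symbols to the links at $v$. Say that $x$ *fits* $z$ if $s_e(x)=z_e$ for all $e\in J(x)$. For such $x$, let $D(x)=\{e:s_e(x)\ne z_e\}$. Let $A_{x,z}$ be the event that every clock in $D(x)$ rings before every clock in $J(x)$.

Suppose that distinct values $x,x'$ both fit $z$. Some link of $J(x)$ separates them, so $J(x)$ meets $D(x')$. Likewise $J(x')$ meets $D(x)$. Hence $A_{x,z}$ and $A_{x',z}$ are disjoint.

We sum the probabilities of these events over all $z$ and all $x$ fitting $z$, conditioning on the first ring in $J(x)$. This gives

$$2^W\ge\sum_x\int_0^\infty j\exp(-jt)\prod_{e\ni v,\ e\notin J(x)}\Big(1+(S_e-1)\big(1-\exp(-w_et)\big)\Big)\,dt .$$

For $w\ge1$, the function $(2-q)^w+(2^w-1)q^w$ is convex on $[0,1]$ and equals $2^w$ at both ends. So the factor for $e$ is at least $(2-\exp(-t))^{w_e}$. Also $\ln(2-\exp(-t))\ge t-t^2$ for $t\ge0$, because the left side has value 0 and slope 1 at $t=0$, and its second derivative is at least $-2$. Thus

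$$2^W\ge\sum_x\Phi(x),\qquad\Phi(x)=\int_0^\infty j\exp\big((W-2j)t-Wt^2\big)\,dt. \tag{8}$$

Put $\tau=k^{-1/2}$. We claim that

$$\ln\Phi(x)\ge\ln\frac{\sqrt k}4+\frac\tau2(W-2j)-\frac Wk . \tag{9}$$

If $j\ge W/4$, then $j\tau\ge\sqrt k/4$, and (9) follows by restricting the integral to $[0,\tau]$ and applying Jensen's inequality. If $j<W/4$, the exponent is at least $3W/64$ on $[1/8,3/8]$. Since $j\ge1$, this gives $\Phi(x)\ge\frac14\exp(3W/64)$. That implies (9), because $W\ge k$ and $k$ is large.

By (8) and concavity, the average of $\ln\Phi(x)$ over $x$ is at most $(W_v-k)\ln2$. Now sum over the $n-1$ nodes other than the root. For each $x$ we have $\sum_vj_v(x)=C$, as every link is counted at its later end. With $\overline W=\sum_vW_v$, we obtain

$$\overline W\Big(\ln2+\frac1k-\frac\tau2\Big)+\tau C\ge(n-1)\Big(k\ln2+\ln\frac{\sqrt k}4\Big).$$

The coefficient of $\overline W$ is positive, and $\overline W\le2C$. Therefore

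$$\frac{2C}{n-1}\ge\frac{k+\frac12\log k-2}{1+1/(k\ln2)}=k+\tfrac12\log k-O(1).\qquad\Box$$
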